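\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\def\R{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\eff}{eff}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\begin{document}

\title{The exact worst-case D-efficiency of keeping the largest weights of a bounded optimal design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common way to choose $n$ units for labeling is to compute an optimal design with weights bounded by $1/n$ and to keep the $n$ largest weights. Zheng, Tian and Wang (2023) report efficiencies close to 100\% for this method. We determine how much of this can be guaranteed. Suppose there are $k\ge2$ parameters, $n\ge 2k$, and the continuous problem is solved exactly, at a unique or, more generally, a basic solution. $(i)$ The worst-case D-efficiency over all data sets is exactly $(1-n_k^2/n^2)_+^{1/k}$, where $n_k\sim k^3/8$ is explicit. For $n<n_k$ the sample can be singular. $(ii)$ No deterministic rule that uses only the weights has a better worst case. $(iii)$ For $\Phi_p$-criteria with $0<p<\infty$, or with nuisance parameters, the worst-case efficiency is zero for every such $n$. $(iv)$ If $k\to\infty$ and $n/k^2\to\alpha\in(0,\infty)$, the best bound $1/t$ with integer $k\le t\le n$ has worst-case D-efficiency tending to $(1-1/(2\alpha))_+$. $(v)$ Singular samples of size $(1-o(1))k^3/8$ already occur in first-order models with binary covariates.
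\end{abstract}

\section{Introduction}\label{sec:intro}

When covariates are cheap and responses are costly, one has to decide which $n$ of $N$ available units to label. \citet{ZTW} relax this choice to a design problem with bounded weights, solve the relaxation, and label the $n$ units with the largest weights. They support the last step by observing that few weights lie strictly between the bounds, and their simulations give efficiencies above 99.9\%. The efficiency can be certified after the sample has been computed. This paper asks what can be promised beforehand.

The setting is as follows. Unit $i$ has a $k\times k$ information matrix $M_{x_i}\succeq0$, where $k\ge2$ and $\sum_iM_{x_i}$ is nonsingular. The data are of \emph{rank one} if $M_{x_i}=x_ix_i^T$ for all $i$. For a sample $S$ and a weight vector $w$, write $M(S)=\sum_{i\in S}M_{x_i}$ and $M(w)=\sum_iw_iM_{x_i}$. Let $g(\theta)\in\R^q$ be the quantity of interest, with Jacobian $J$ of rank $q$. For an information matrix $M$, put $\Sigma=JM^{-1}J^T$. Kiefer's criteria are
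\[
\Phi_p=(q^{-1}\Tr\Sigma^p)^{1/p}\quad(0<p<\infty),\qquad \Phi_0=|\Sigma|^{1/q}.
\]
For singular $M$ we use a generalized inverse if $g(\theta)$ is estimable, that is, if the range of $J^T$ lies in that of $M$. Otherwise $\Phi_p=\infty$. Each $\Phi_p$ is convex, nonincreasing and homogeneous of degree $-1$ in $M$ \citep{Puk}. The \emph{D-criterion} is the case $p=0$, $q=k$. The efficiency of a sample of size $n\ge k$ is
\[
\eff(S)=\min_{|S'|=n}\Phi_p(S')/\Phi_p(S).
\]
The relaxation is
\begin{equation}\label{eq:relax}
\min_{w\in\Omega_\epsilon}\Phi_p(w),\qquad
\Omega_\epsilon=\Big\{w:\ 0\le w_i\le\epsilon,\ \sum_iw_i=1\Big\}.
\end{equation}
Unless stated otherwise we use the recommended bound $\epsilon=1/n$. A \emph{rounded sample} consists of $n$ units with the largest weights in a solution.

Call a point \emph{capped} if $w_i=\epsilon$, \emph{null} if $w_i=0$, and \emph{fractional} otherwise. A solution is \emph{basic} if $M(w)$ is nonsingular and the information matrices of its fractional points are affinely independent. Any solution with nonsingular $M(w)$ can be made basic by moving along affine dependences until weights reach their bounds. In particular, such a solution is basic if it is unique.

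Without a restriction of this kind nothing can be guaranteed. Take $n$ copies of the coordinate vector $e_1$ and $2n$ copies of each of $e_2,\dots,e_k$. Spreading mass $1/k$ evenly over each class is D-optimal, and the rounded sample contains only $e_1$.

Define
\begin{equation}\label{eq:const}
K=\frac{k(k+1)}2,\qquad
\mu_k=\frac{\lfloor K/2\rfloor\lceil K/2\rceil}{K},\qquad
n_k=k\mu_k.
\end{equation}
Thus $n_k=k^2(k+1)/8$ when $K$ is even, and $n_k$ is smaller by $1/(2k+2)$ when $K$ is odd. Our main result is that, for $n\ge2k$, the infimum of the D-efficiency of rounded basic solutions, over all data sets of all sizes $N$, is
\begin{equation}\label{eq:main}
E(n,k)=\Big(1-\frac{n_k^2}{n^2}\Big)_+^{1/k},
\end{equation}
where $a_+=\max(a,0)$.

Section \ref{sec:lit} reviews earlier work. Section \ref{sec:geo} proves (\ref{eq:main}) and extends the negative half to all deterministic rules based on the weights. Section \ref{sec:phi} treats the other criteria, and Section \ref{sec:cap} treats larger values of $\epsilon$. Section \ref{sec:ex} gives numerical values and an example with binary covariates.

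\section{Literature review}\label{sec:lit}

Optimality conditions for designs with bounded weights go back to \citet{Wynn}; see also \citet{SS}. \citet{JB} used the same relaxation, followed by the choice of the largest weights, for sensor selection. \citet{AB} list that method as having no approximation bound. \citet{ZTW} apply it to general models and $\Phi_p$-criteria. Their work is continued by \citet{Yang}, who keep the same rounding step and report certified efficiencies generally above 99.99\%. These certificates are computed from the data at hand.

For unbounded weights, rounding is a problem of apportionment \citep{PR}. It is classical that rounding by remainders may delete a support point of small weight, and that a fixed optimal design can be rounded with loss $O(n^{-2})$ under a smooth criterion \citep[Chapter 12]{Puk}. The cancellation of first-order terms behind that rate is also used in our Theorem \ref{thm:guar}. \citet{KTT} bound the gap of largest remainder rounding in a related problem of bit allocation.

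The closest uniform result is that of \citet{WYS}. For the A-criterion and data in general position, they show that the support of the relaxed solution exceeds the budget by at most $K$ points, and they select the whole support. Our count of fractional points and Theorem \ref{thm:cap}$(i)$ follow their idea. Methods that use randomization or the vectors $x_i$ themselves need much smaller samples. They reach any fixed efficiency below one when $n$ is a sufficiently large multiple of $k$ \citep{SX,ALSW,LZ}.

The count of fractional points suggests that keeping the largest weights should be safe once $n\gg k^2$. We show that this is false, and that the threshold is cubic. To our knowledge, neither this threshold nor the exact value (\ref{eq:main}) has been obtained before. Our results concern exact solutions of (\ref{eq:relax}) and worst-case data, so they do not conflict with the simulations cited above.

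\section{The geometry of rounding}\label{sec:geo}

The theorems of this section concern the D-criterion. We state the lemmas for a general criterion and for $\epsilon=1/t$, with $t$ an integer, because they are needed again later.

Put $z=tw$, so that $0\le z_i\le1$ and $\sum_iz_i=t$. If $M=M(z)$ is nonsingular, define
\begin{equation}\label{eq:score}
A_i=M^{-1/2}M_{x_i}M^{-1/2},\qquad
G=\frac{M^{-1/2}J^T\Sigma^{p-1}JM^{-1/2}}{\Tr\Sigma^p},\qquad
s_i=\Tr(GA_i).
\end{equation}
Differentiation gives $s_i=-\partial\log\Phi_p/\partial z_i$, and we call $s_i$ the \emph{score} of point $i$. The matrix $G$ is positive semidefinite, has trace one, and is unchanged when $M$ is rescaled. We have $\sum_iz_iA_i=I$ and $\sum_iz_is_i=1$. For the D-criterion $G=I/k$, and the score is proportional to the leverage.

By convexity, $w$ solves (\ref{eq:relax}) if and only if there is a \emph{level} $c\ge0$ such that
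\begin{equation}\label{eq:kkt}
s_i\ge c\ \text{ if } z_i>0,\qquad s_i\le c\ \text{ if } z_i<1.
\end{equation}
This is the trichotomy of \citet[Corollary 2]{ZTW}. Since $\sum_iz_is_i=1$, it implies $c\le1/t$.

\begin{lemma}\label{lem:mass}
A basic solution has at most $K$ fractional points. If $t=n$, a rounded sample $S$ contains all capped points and no null point, and
\[
\mu:=\sum_{i\notin S}z_i=\sum_{i\in S}(1-z_i)\le\mu_k.
\]
\end{lemma}

\begin{proof}
The matrices $A_i$ of the $m$ fractional points are affinely independent. They lie in the hyperplane $\Tr(GA)=c$ of the $K$-dimensional space of symmetric matrices, so $m\le K$. Their weights sum to an integer $r$. When $t=n$, the sample consists of the $n-r$ capped points and the $r$ heaviest fractional points. If $m=0$, then $\mu=0$. Otherwise the $m-r$ discarded fractional weights have average at most $r/m$, and
\[
\mu\le r(m-r)/m\le r(K-r)/K\le\mu_k.\qedhere
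\]
\end{proof}

\begin{theorem}\label{thm:guar}
For the D-criterion, $n\ge k$, and information matrices of any rank, every rounded sample of a basic solution satisfies $\eff(S)\ge E(n,k)$.
\end{theorem}

\begin{proof}
We may assume $n>n_k$. Write $\sum_{i\in S}A_i=I+P-Q$, where
\[
P=\sum_{i\in S}(1-z_i)A_i,\qquad Q=\sum_{i\notin S}z_iA_i.
\]
Only fractional points contribute to $P$ and $Q$, and each has $\Tr A_i=kc$. Hence $\Tr P=\Tr Q=kc\mu\le n_k/n$.

Let the positive eigenvalues of $P-Q$ sum to $a$, so that the negative ones sum to $-a$. If $\Pi$ projects onto the negative eigenspaces, then $a=\Tr\Pi(Q-P)\le\Tr Q\le n_k/n<1$. For numbers $b_j\in[0,1]$ we have $\prod(1+b_j)\ge1+\sum b_j$ and $\prod(1-b_j)\ge1-\sum b_j$. Therefore
\[
\frac{|M(S)|}{|M(z)|}=|I+P-Q|\ge(1+a)(1-a)\ge1-\frac{n_k^2}{n^2}.
\]
No sample of size $n$ has determinant larger than $|M(z)|$.
\end{proof}

The proof shows where the cube comes from. About $k^2/8$ units of weight may be discarded, whereas about $n/k$ units suffice to carry a whole direction. To attain the bound, the discarded points must be nearly parallel, and the solution must still be unique. The next lemmas arrange this.

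Fix a positive definite matrix $M^*$ and let $G$ be the corresponding matrix in (\ref{eq:score}). A \emph{configuration} of level $c>0$ consists of vectors $v_i\in\R^k$ and weights $z_i\in[0,1]$ with the following properties.
\begin{enumerate}
\item $\sum_iz_i=t$ and $\sum_iz_iv_iv_i^T=I$.
\item The score $v_i^TGv_i$ exceeds $c$ at capped points, equals $c$ at fractional points, and is below $c$ at null points.
\item The matrices $v_iv_i^T$ of the fractional points are linearly independent.
\end{enumerate}

\begin{lemma}\label{lem:unique}
Given a configuration, take the rank-one data $x_i=(tM^*)^{1/2}v_i$. Then $w=z/t$ solves (\ref{eq:relax}), and $M(w)=M^*$. Every solution agrees with $w$ at its capped and null points. If $q=k$, the solution is unique.
\end{lemma}

\begin{proof}
We have $M(z)=tM^*$ and $A_i=v_iv_i^T$, so (\ref{eq:kkt}) holds. If $z'$ is also optimal, convexity gives
\[
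0\le\sum_is_i(z_i'-z_i)=\sum_i(s_i-c)(z_i'-z_i).
\]
Every term on the right is nonpositive. Hence $z_i'=z_i$ wherever $s_i\ne c$. For $q=k$, the functions $-\log|M|$ and $\Tr\Sigma^p$, $p>0$, are strictly convex in $M$. Thus $M(z')=M(z)$, and linear independence gives $z'=z$.
\end{proof}

For a subspace $H\subseteq\R^k$, let ${\cal S}(H)$ be the space of symmetric matrices with range in $H$. The following facts are standard.

\begin{lemma}\label{lem:tools}
$(i)$ If $B\succeq0$ has rank at most $m$, then $B=\sum_{i=1}^mv_iv_i^T$ for vectors in the range of $B$ that all have score $\Tr(GB)/m$.

$(ii)$ If $U$ is a nonempty relatively open subset of $H$, the matrices $vv^T$ with $v\in U$ span ${\cal S}(H)$.
\end{lemma}

\begin{proof}
Write $B=VV^T$ with $V$ of size $k\times m$. Every real symmetric matrix is orthogonally similar to one with constant diagonal \citep{Horn}. Choose an orthogonal $O$ for which $O^TV^TGVO$ has constant diagonal, and take the columns of $VO$. Part $(ii)$ holds because a quadratic form that vanishes on $U$ vanishes on $H$.
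\end{proof}

By part $(i)$, for any $0<\rho<tc$ we can add to a configuration $n$ null points of score $\rho/t$ whose outer products sum to $(\rho n/t)I$. We call them a \emph{reserve}. They form a sample with information matrix $\rho nM^*$.

\begin{lemma}\label{lem:sing}
Suppose $G$ has smallest eigenvalue $\gamma>0$. Let $t\le n$ and $r$ be integers, and $\mu$ a real number, such that
\[
k-1\le r\le t-k,\qquad d:=K-r-(n-t)\ge k,\qquad t\gamma<\mu\le rd/K.
\]
Then there is a configuration with $t-r$ capped points, $K-d$ ``upper'' points of weight $z_+=(r-\mu)/(K-d)$, and $d$ ``lower'' points of weight $z_-=\mu/d$, in which the $n$ capped and upper points lie in a hyperplane through the origin. Its level can be taken arbitrarily close to $\gamma/\mu$. Moreover $0<z_-\le r/K\le z_+<1$, and $z_-<z_+$ if $\mu<rd/K$.
\end{lemma}

\begin{proof}
The statements about the weights follow from $0<\mu\le rd/K$ and $K-d\ge r$. The weights sum to $t$.

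\emph{Lower points.} Let $f$ be a unit eigenvector of $G$ for $\gamma$. Choose a basis $y_1,\dots,y_k$ of $\R^k$ with all vectors close to $f$. By Lemma \ref{lem:tools}$(ii)$, extend it to vectors $y_1,\dots,y_d$ close to $f$ with independent outer products. Rescale them slightly so that each has score $\gamma$.

The matrix $Y=d^{-1}\sum_iy_iy_i^T$ is close to $ff^T$. Its largest eigenvalue $\lambda$ is therefore simple and close to one, with a unit eigenvector $e$ close to $f$. Take $y_i/\sqrt{\lambda\mu}$ as the lower points. Their common score is $c=\gamma/(\lambda\mu)$, and $c<1/t$ if the $y_i$ are close enough to $f$. Their weighted outer products sum to $Y/\lambda$. The remainder $B=I-Y/\lambda$ is positive semidefinite with range $H=e^\perp$, and $\Tr(GB)=1-\mu c$.

Let $L$ be the span of the matrices $y_iy_i^T$. The $y_i$ span $\R^k$ and $y_i^Te\ne0$, so the map $A\mapsto Ae$ sends $L$ onto $\R^k$. The kernel of this map on ${\cal S}(\R^k)$ is ${\cal S}(H)$. Hence
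\begin{equation}\label{eq:span}
L+{\cal S}(H)={\cal S}(\R^k).
\end{equation}

\emph{Upper points.} Put $\beta=(r-\mu)c/(1-\mu c)$. Since $rc<1$, we have $0<\beta<1$. As $K-d\ge k-1$, Lemma \ref{lem:tools}$(i)$ gives $K-d$ vectors $u_j\in H$ with $z_+\sum_ju_ju_j^T=\beta B$. Each has score $c$.

Perturb the $u_j$ within $H$, one at a time, so that each outer product leaves the span of $L$ and the preceding ones. At every step that span has dimension less than $K$. By (\ref{eq:span}) it does not contain ${\cal S}(H)$, so by Lemma \ref{lem:tools}$(ii)$ an arbitrarily small perturbation suffices. Rescale each vector to score $c$. The $K$ fractional outer products are now independent. If the perturbations are small, $B'=B-z_+\sum_ju_ju_j^T$ is close to $(1-\beta)B$ and is still positive semidefinite with range $H$.

\emph{Capped points.} We have $\Tr(GB')=1-rc$. Split $B'$ into $t-r$ vectors of $H$ by Lemma \ref{lem:tools}$(i)$. Their score $(1-rc)/(t-r)$ exceeds $c$ because $c<1/t$.
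\end{proof}

For $t=n\ge2k$ we use
\begin{equation}\label{eq:r}
r=\min(\lfloor K/2\rfloor,\ n-k),\qquad d=K-r.
\end{equation}
Then $k-1\le r\le n-k$ and $d\ge\lceil K/2\rceil\ge k$. If $r<\lfloor K/2\rfloor$, then $k\le r<K/2$. This forces $k\ge4$, and so $rd/K>r/2\ge n/4\ge n/k$. Thus
\begin{equation}\label{eq:dich}
\text{either}\quad r=\lfloor K/2\rfloor\ \text{ and }\ rd/K=\mu_k,\qquad\text{or}\quad n/k<rd/K\le\mu_k.
\end{equation}

\begin{theorem}\label{thm:sharp}
For the D-criterion, $n\ge2k$ and $\delta>0$, there are rank-one data for which the solution of (\ref{eq:relax}) is unique, its $n$th largest weight exceeds the next one, and the rounded sample satisfies $\eff(S)<E(n,k)+\delta$. If $n<n_k$, the data can be chosen so that $M(S)$ is singular.
\end{theorem}

\begin{proof}
Take $M^*=I/n$, so that $x_i=v_i$, and define $r,d$ by (\ref{eq:r}). If $n<n_k$, then $n/k<rd/K$ by (\ref{eq:dich}). Apply Lemmas \ref{lem:sing} and \ref{lem:unique} with $\gamma=1/k$ and $n/k<\mu<rd/K$.

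Now let $n\ge n_k$. By (\ref{eq:dich}), $r=\lfloor K/2\rfloor$. Fix $0<c<1/n$ and take $\mu\le\mu_k$ close to $\mu_k$. By Lemma \ref{lem:tools}$(ii)$, there are $K$ vectors of squared length $kc$ with independent outer products, of which $r$ are close to $\sqrt{kc}\,e_1$ and $d$ are close to $\sqrt{kc}\,e_2$. The former are the upper points, of weight $z_+=1-\mu/r$. The latter are the lower points, of weight $z_-=\mu/d$. The sum $F$ of their weighted outer products is close to
\[
kc\,\{(r-\mu_k)e_1e_1^T+\mu_ke_2e_2^T\}.
\]
Here $r-\mu_k=r^2/K\le\mu_k$ and $kc\mu_k<1$, so $I-F$ is positive definite. Split $I-F$ into $n-r\ge k$ capped points of score $(1-rc)/(n-r)>c$, and add a reserve with $\rho<nc$. This is a configuration.

For $\mu<\mu_k$ we have $z_-<z_+$, so $S$ consists of the capped and upper points. Then
\[
M(S)=I+\frac\mu r\sum_{\rm upper}v_iv_i^T-\frac\mu d\sum_{\rm lower}v_iv_i^T,
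\]
which can be made arbitrarily close to $I+kc\mu_k(e_1e_1^T-e_2e_2^T)$. Comparison with the reserve gives $\eff(S)\le|M(S)|^{1/k}/\rho$. Taking $nc$ and $\rho$ close to one completes the proof.
\end{proof}

Theorems \ref{thm:guar} and \ref{thm:sharp} prove (\ref{eq:main}). Assuming that the data are in general position does not improve this value. In Theorem \ref{thm:sharp} the solution is unique, so all solutions for nearby data are close to it and round to the same set $S$. By continuity, $\eff(S)<E(n,k)+\delta$ on an open set of data.

One might hope to do better by reading the weights in another way. A \emph{weight rule} is any deterministic map that assigns a sample of size $n$ to each vector $w\in\Omega_{1/n}$. It may use the indices, omit capped points, or select null points.

\begin{theorem}\label{thm:rules}
For the D-criterion, $n\ge2k$, $\delta>0$ and any weight rule, there are rank-one data with a unique solution on which the rule has efficiency below $E(n,k)+\delta$. Hence keeping the largest weights is a minimax weight rule for basic solutions.
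\end{theorem}

\begin{proof}
Define $r,d$ by (\ref{eq:r}). Let $z$ have $n-r$ entries equal to one, $K$ entries equal to $r/K$, and $2n$ zeros. Let $S$ be the sample that the rule assigns to $z/n$. We construct a configuration with these weights, again with $M^*=I/n$.

Suppose first that $S$ contains every capped index. Then it contains at most $r$ fractional indices. Use the appropriate construction from the proof of Theorem \ref{thm:sharp} with $\mu=rd/K$, so that $z_+=z_-=r/K$. Label the points so that the fractional indices in $S$ belong to upper points. Put a reserve at $n$ null indices outside $S$, and put the zero vector at the other null indices. Then $M(S)$ is dominated by the information matrix of the capped and upper points, and the same bound follows.

Suppose next that $S$ omits a capped index. Take any $K$ fractional vectors of small score $c$ with independent outer products. Let $F$ be the sum of their weighted outer products, and put $B=I-F$. Place $v=B^{1/2}e_1$ at the omitted index. The matrix $B-vv^T$ is positive semidefinite of rank $k-1\le n-r-1$. Split it among the other capped indices, and put zero vectors at the null indices.

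As $c\to0$, the capped scores have positive limits, so this is a configuration for small $c$. The matrix $M(S)$ is dominated by a matrix tending to the singular matrix $I-e_1e_1^T$. A sample containing all capped points has information at least $B$, which tends to $I$. Thus $\eff(S)\to0$.
\end{proof}

\section{The $\Phi_p$-criteria}\label{sec:phi}

Let $\sigma_1\ge\dots\ge\sigma_q$ be the eigenvalues of $J(M^*)^{-1}J^T$. The singular value decomposition of $J(M^*)^{-1/2}$ shows that $G$ has the eigenvalues $\sigma_j^p/\sum_l\sigma_l^p$, together with $k-q$ zeros. For $q=k$, its smallest eigenvalue is therefore $1/\kappa$, where
\[
\kappa=\sum_{j=1}^k(\sigma_j/\sigma_k)^p\ge k.
\]
This number takes the place of $k$ in the threshold $n_k=k\mu_k$.

\begin{theorem}\label{thm:phi}
Fix $0\le p<\infty$, $J$, a positive definite $M^*$, $n\ge2k$ and $0<\delta<1$.

$(i)$ If $q=k$ and $n>\kappa\mu_k$, every rounded sample of a basic solution with $M(w)=M^*$ satisfies $\eff(S)\ge1-\kappa\mu_k/n$.

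$(ii)$ If $q=k$ and $n<\kappa\mu_k$, there are rank-one data with a unique solution $w$ and a unique rounded sample $S$, such that $M(w)=M^*$ and $g(\theta)$ is not estimable from $S$. These data contain another sample with information matrix $(1-\delta)nM^*$.

$(iii)$ If $q<k$, the conclusion of $(ii)$ holds with no upper limit on $n$.
\end{theorem}

\begin{proof}
$(i)$ Let $Q=\sum_{i\notin S}z_iA_i$. By Lemma \ref{lem:mass},
\[
\Tr Q\le\kappa\Tr(GQ)=\kappa c\mu\le\kappa\mu_k/n.
\]
Hence $\sum_{i\in S}A_i\succeq I-Q\succeq(1-\kappa\mu_k/n)I$. Now use monotonicity and homogeneity.

$(ii)$ By (\ref{eq:dich}) and $\kappa\ge k$, we have $n/\kappa<rd/K$. Apply Lemma \ref{lem:sing} with $\mu$ slightly larger than $n/\kappa$. The level can then be chosen with $nc>1-\delta$. Add a reserve with $\rho=1-\delta$ and apply Lemma \ref{lem:unique}.

$(iii)$ Fix $c$ with $1-\delta<nc<1$. Since $G$ is singular and nonzero, there is a unit vector $e$ with $0<e^TGe<c/2$. There is also a unit vector $f\perp e$ with $f^TGf\ge(1-e^TGe)/(k-1)\ge1/k$. Take two fractional points,
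\[
z_-=\frac{e^TGe}{c},\quad v_-=\frac{e}{\sqrt{z_-}},\qquad
z_+=1-z_-,\quad v_+=\Big(\frac{c}{f^TGf}\Big)^{1/2}f.
\]
Both have score $c$, and $z_-<z_+$. As $\|v_+\|^2\le kc<1$, the matrix $I-ee^T-z_+v_+v_+^T$ is positive semidefinite with range $e^\perp$. Split it into $n-1$ capped points of score $(1-c)/(n-1)>c$, and add a reserve with $\rho=1-\delta$.

The vectors $v_i$ of the rounded sample lie in $e^\perp$. The range of $(M^*)^{-1/2}J^T$ equals that of $G$, and it is not contained in $e^\perp$ because $Ge\ne0$. So $g(\theta)$ is not estimable from this sample.

By Lemma \ref{lem:unique}, another solution could only move weight between $v_-$ and $v_+$. Along this line $\Phi_p$ is convex, and it is analytic while both weights are positive. It tends to infinity as the weight of $v_-$ tends to zero, because the information in direction $e$ vanishes while the rest stays bounded. It is therefore constant on no interval, and the solution is unique.
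\end{proof}

For $q=k$ and $p>0$, the number $\kappa$ is unbounded as $M^*$ varies. This gives the following consequence.

\begin{corol}\label{cor:zero}
If $0<p<\infty$, or if $q<k$, the worst-case efficiency of the rounded sample is zero for every $n\ge2k$, even for rank-one data with a unique solution.
\end{corol}

Part $(iii)$ and the corollary are forms of the classical loss of a light support point. Parts $(i)$ and $(ii)$ give the sample size at which failure stops for each prescribed $M^*$.

\section{The choice of the upper bound}\label{sec:cap}

Another way to improve the method is to solve (\ref{eq:relax}) with $\epsilon=1/t$ for an integer $k\le t\le n$, and still keep the $n$ largest weights. Null points may now be needed, so we break ties in favor of larger scores. Let $E_t(n,k)$ be the infimum of the D-efficiency over all data sets, basic solutions and remaining ties.

\begin{theorem}\label{thm:cap}
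$(i)$ If $t=n-K+1\ge k$, then for every $p$ and $g$, a rounded sample of a basic solution has efficiency at least $1-(K-1)/n$.

$(ii)$ For every integer $k\le t\le n$,
\[
E_t(n,k)\le n^{1/k}\big\{(1-K/n)_++3\sqrt{k/n}\big\}.
\]

Consequently, if $k\to\infty$ and $n/k^2\to\alpha\in(0,\infty)$, then
\[
\max_{k\le t\le n}E_t(n,k)\to\Big(1-\frac1{2\alpha}\Big)_+.
\]
\end{theorem}

\begin{proof}
$(i)$ By Lemma \ref{lem:mass}, the support has at most $t-1+K=n$ points. Thus $M(S)\succeq tM(w)$ and $\Phi_p(S)\le\Phi_p(w)/t$. The uniform measure on any sample $S'$ of size $n$ lies in $\Omega_{1/t}$, so $\Phi_p(w)\le n\Phi_p(S')$. Hence $\eff(S)\ge t/n$.

$(ii)$ Suppose first that $t\ge(n-K)_++3\sqrt{kn}$. Then $t\ge2k$. Put $a=\sqrt{kt/2}$ and $r=\lceil a\rceil$. Since $k\le a\le t/2\le t-k$, we have $k\le r\le t-k$. Also
\[
d=K-r-(n-t)\ge3\sqrt2\,a-a-1\ge2a\ge k.
\]
It follows that $rd\ge2a^2=kt>Kt/k$. Lemma \ref{lem:sing}, with $t/k<\mu<rd/K$, gives $E_t(n,k)=0$.

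For the remaining values of $t$, take $t$ capped points of score $1/t$ whose outer products sum to $I$. Add a reserve with $\rho<1$. Add also $n-t$ copies of one null vector whose score lies strictly between $\rho/t$ and $1/t$. This is a configuration for a level close to $1/t$. The rounded sample consists of the capped points and these copies, each of squared length less than $k/t\le1$. Comparison with the reserve gives
\[
\eff(S)\le\frac{t}{\rho n}(1+n-t)^{1/k}\le\frac{t}{\rho n}\,n^{1/k}.
\]
Let $\rho\to1$ and use $t<(n-K)_++3\sqrt{kn}$.

The limit follows from $(i)$ and $(ii)$, since $K/n\to1/(2\alpha)$, $k/n\to0$ and $n^{1/k}\to1$.
\end{proof}

In this regime the bound $\epsilon=1/n$ has worst-case efficiency zero, however large $\alpha$ is. The bound $1/(n-K+1)$ repairs this when $\alpha>1/2$, and no other integer $t$ between $k$ and $n$ does asymptotically better.

\section{Examples}\label{sec:ex}

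\subsection{Numerical values}

Table \ref{tab} evaluates (\ref{eq:main}) at $n=1000$, the sample size in Table 1 of \citet{ZTW}. That study has $k=11$. At these values, an exact basic solution rounds to a sample with D-efficiency above $0.9969$ for every data set and every $N$. With $k=20$, a sample of the same size can be singular.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$k$&11&15&19&20&100\\\hline
$n_k$&181.5&450&902.5&1050&126250\\\hline
$E(1000,k)$&0.997&0.985&0.915&0&0\\\hline
\end{tabular}
\caption{The threshold and the worst-case D-efficiency for $n=1000$.}\label{tab}
\end{table}

\subsection{Binary covariates}

The constructions above use small perturbations of real vectors. We now show that the threshold is also reached asymptotically by explicit data whose entries are all zero or one.

Consider three groups with separate intercepts and common slopes for a covariate $u\in\{0,1\}^{2h}$. This is a first-order model with an intercept, two dummy variables and $2h$ further binary covariates, so $k=2h+3$. The result applies to linear regression. It also applies to logistic regression at the parameter value zero, where all information matrices are multiplied by $1/4$.

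Put $r=h(h-1)$, and divide the coordinates of $u$ into two halves of size $h$.
\begin{itemize}
\item Group 0 consists of the $n_0$ rows of a two-level orthogonal array of strength two with $2h$ columns.
\item Group 1 consists of the $r$ vectors $e_a+e_b$, $a<b$, with $a,b$ in the same half.
\item Group 2 consists of the $h^2$ vectors $e_a+e_b$, $a<b$, with $a,b$ in different halves.
\end{itemize}
Replicating a Sylvester--Hadamard design gives the array whenever $n_0$ is a multiple of the power of two in $(2h,4h]$.

\begin{theorem}\label{thm:binary}
Let $16r\le n_0<(h-4)r$ and $n=n_0+r$. For these data the D-optimal solution of (\ref{eq:relax}) is unique, and the rounded sample is the union of groups 0 and 1. It contains no unit of group 2 and is therefore singular.
\end{theorem}

\begin{proof}
Give group 0 the weights $z_i=1$, of total mass $m_0=n_0$. Spread masses $m_1$ and $m_2$ uniformly over groups 1 and 2, where $m_1+m_2=r$. Let $\bar u_j$ be the mean of group $j$, and let $C$ be the weighted pooled within-group scatter matrix. Block inversion gives $|M(z)|=m_0m_1m_2|C|$. The leverage of a point in group $j$ is
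\begin{equation}\label{eq:lev}
x^TM(z)^{-1}x=\frac1{m_j}+(u-\bar u_j)^TC^{-1}(u-\bar u_j).
\end{equation}

Choose $m_1\in[0,r]$ to maximize the determinant. The maximum is interior, so groups 1 and 2 are fractional and have equal average leverage. Group 0 contributes $(n_0/4)I$ to $C$. Hence $C$ is invariant under the coordinate permutations that preserve or exchange the two halves. These act transitively on each of groups 1 and 2. All points of these two groups therefore have the same leverage $\ell$.

The matrix $\sum z_iu_iu_i^T$, summed over groups 1 and 2, has nonnegative entries and row sums $2r/h=2(h-1)$. It dominates the contribution of these groups to $C$. With $b=8(h-1)$, we obtain
\begin{equation}\label{eq:C}
\frac4{n_0+b}I\preceq C^{-1}\preceq\frac4{n_0}I,\qquad \frac b{n_0}\le\frac1{2h}.
\end{equation}

In group 0 we have $\|u-\bar u_0\|^2=h/2$. By (\ref{eq:lev}) and (\ref{eq:C}), each leverage in this group is at least
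\[
\frac1{n_0}+\frac{2h}{n_0+b}\ge\frac{2h}{n_0}.
\]
In groups 1 and 2, every coordinate of the mean is $1/h$, and $\|u-\bar u_j\|^2=2-2/h$. One of $m_1,m_2$ is at least $r/2$, so
\[
\ell\le\frac2r+\frac8{n_0}<\frac{2h}{n_0}.
\]
Thus (\ref{eq:kkt}) holds, strictly at the capped points. The fractional outer products are independent, because each has an off-diagonal entry in the covariate block that is zero in all the others. Lemma \ref{lem:unique} shows that $z/n$ is the unique solution.

It remains to compare the weights $m_1/r$ and $m_2/h^2$. Equality of the leverages and (\ref{eq:C}) give
\[
\Big|\frac1{m_1}-\frac1{m_2}\Big|\le2\Big(\frac4{n_0}-\frac4{n_0+b}\Big)\le\frac{8b}{n_0^2}\le\frac{h-1}{4r^2}.
\]
If $m_1/r\le m_2/h^2$, then $m_1\le r(h-1)/(2h-1)$ and $m_2\ge rh/(2h-1)$. This would give $1/m_1-1/m_2\ge(2h-1)/r^2$, a contradiction. So group 1 has the larger weights, and it fills the $r$ places left after group 0.
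\end{proof}

For every $h\ge21$ an admissible $n_0$ exists, and the largest one gives
\[
n\ge h(h-1)(h-3)-4h=(1-O(1/k))\,k^3/8.
\]
By Theorem \ref{thm:guar}, the constant $1/8$ cannot be increased. For instance, $h=31$ and $n_0=25088$ give a model with 65 parameters in which the rounded sample has 26018 units and is singular.

The population can also be made arbitrarily large. By (\ref{eq:lev}) and (\ref{eq:C}), a unit of group 2 with $u=0$ has leverage below $\ell$, so adding such units leaves the solution unchanged. The group that the sample misses can then be almost the whole population.

\end{document}
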